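# Similarity matrices for data from a union of subspaces: the sharp threshold for low-rank corruption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf W\in\mathbb R^{D\times N}$ consist of $n_i$ generic points from each of $M$ independent subspaces of dimensions $d_i$, and put $m=\min_i\min\{d_i,n_i-d_i\}$. Aldroubi, Sekmen, Koku and Cakmak obtained a similarity matrix from a factorization of $\mathbf W$. We suppose that only $\mathbf Y=\mathbf W+L$ is available, where $L$ is an arbitrary matrix of rank at most $k$. It is shown that if $k<m/2$, then $\mathbf Y$ and $k$ determine $M$ and a similarity matrix for all but $4k$ columns. The construction takes polynomial time for each fixed $k$. The threshold $m/2$ is sharp, and $4k$ cannot be replaced by less than $2k$. A second construction applies to well-spread clusters of comparable dimensions and sizes, whose sizes exceed their dimensions by a large constant factor. For fixed $\varepsilon>0$, it handles every $k\le(1/2-\varepsilon)m$ with at most $17k$ exceptional columns, in time polynomial in $N$ and $D$ uniformly in $k$ and $M$. Gaussian clusters of such sizes qualify with high probability when $m\gg\log^2N$.

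**Keywords:** Subspace segmentation, similarity matrix, low-rank corruption, shape interaction matrix, skeleton decomposition

## 1. Introduction

This paper concerns similarity matrices for data that obey the union of subspaces model only up to an error of low rank. The columns of $\mathbf W=[w_1\cdots w_N]$ come from a union $\mathcal U=\bigcup_{i=1}^MS_i$ of independent subspaces, and we observe $\mathbf Y=\mathbf W+L$ with $\operatorname{rank}L\le k$. The tasks are to

1) find the number $M$ of subspaces,
2) decide which columns come from the same subspace,
3) determine how large $k$ may be.

The matrix $L$ may depend on $\mathbf W$, may change every entry, and may have any magnitude. This one model covers $k$ corrupted data points, $k$ corrupted coordinates, and a background that varies in a $k$-dimensional space. It also covers subspaces that miss independence by $k$ dimensions.

The case $L=0$ goes back to the shape interaction matrix of Costeira and Kanade [4]. Aldroubi, Sekmen, Koku and Cakmak [1] proved that, for generic data, every factorization through a basis taken from $\mathcal U$ gives a similarity matrix. Their theorem was extended to CUR decompositions in [2] and to randomly sampled ones in [3]. These are the closest earlier results. They need exact data, and the construction of [1] already fails for almost every $L$ of rank one (Example 1).

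Existing robust guarantees restrict the error in other ways. The results in [5,6] allow outlying columns, possibly many, under incoherence or randomness assumptions. The analysis in [7] treats errors of small norm. Independence is relaxed in [8] by a condition on tensor powers of the data. None of these covers an arbitrary error of low rank.

In matroid theory, low-rank perturbations are a standard notion and are known to change connectivity by a bounded amount [9]. Here that amount is $2k$, which distinguishes cuts between clusters from cuts through a cluster when $4k<m$. We reach $2k<m$ by comparing nested sets and by using rank and nullity together. Other borrowed ideas are credited where they appear.

### 1.1. Paper contributions

- Under the data model of [1], a similarity matrix for all but $4k$ columns is constructed whenever $2k<m$, in polynomial time for fixed $k$ (Theorem 2). For $k=0$ the condition holds automatically, and the output has the zero pattern obtained in [1].
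- The output has no exceptional columns for almost every $L$. The same holds for generic data from subspaces that miss independence by $k<m/2$ dimensions, if no data point lies in two of them (Corollary 1).
- Once $2k\ge m$, the number $M$ is not determined, and every method can be forced to lose a quarter of the columns (Proposition 1).
- For well-spread data with comparable, sufficiently large clusters, any fixed fraction of the threshold is reached in time polynomial in all parameters (Theorem 3). The angles between the subspaces are unrestricted.

## 2. Preliminaries

Write $E=\{1,\dots,N\}$ and $X^c=E\setminus X$. The orthogonal projection onto a subspace $V$ is $\Pi_V$. Running times count arithmetic operations, square roots and comparisons of real numbers.

**Definition 1** *(Independent subspaces, generic data).* Subspaces are *independent* if their sum is direct. Points in a $d$-dimensional subspace are *generic* if there are more than $d$ of them and any $d$ are linearly independent.

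**Definition 2** *(Similarity matrix with exceptions).* A symmetric matrix $\Xi$ is a *similarity matrix for $\mathbf W$ outside* $O\subset E$ if, for all $l,l'\notin O$, we have $\Xi(l,l')\ne0$ exactly when $w_l$ and $w_{l'}$ come from the same subspace. The case $O=\emptyset$ is the similarity matrix of [1].

A partition of $E$ defines a matrix $\Xi$ with entry $1$ for two indices in the same part and $0$ otherwise. Our matrices will have this form. The theorem to be extended is the following.

**Theorem 1** ([1, Theorem 2]). *Let $\mathbf W$ consist of generic data from independent subspaces. Let $\mathbf W=BP$, where the columns of $B$ lie in $\mathcal U$ and form a basis of the column space of $\mathbf W$. If $Q$ is the entrywise absolute value of $P^TP$, then $Q^{\max_i d_i}$ is a similarity matrix.*

**Definition 3** *(Rank functions).* Let $R_Y\subset\mathbb R^N$ be the row space of $\mathbf Y$, and let $r_Y(X)$ be the rank of the columns indexed by $X$. Put
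$$\nu_Y(X)=|X|-r_Y(X),\qquad \mu_Y(X)=r_Y(E)-r_Y(X^c),\qquad \lambda_Y(X)=r_Y(X)-\mu_Y(X).$$
For $x\in\mathbb R^N$, acting by coordinatewise multiplication, put
$$\lambda_Y(x)=\dim(R_Y+xR_Y)-\dim R_Y.$$
Thus $\lambda_Y(\mathbf 1_X)=\lambda_Y(X)=\lambda_Y(X^c)$. The same notation is used for $\mathbf W$.

The shape interaction matrix of $\mathbf Y$ is $H=\Pi_{R_Y}$. Its columns indexed by $X$ span a space of dimension $r_Y(X)$. The vectors in that span that vanish on $X^c$ are all the vectors of $R_Y$ supported in $X$, a space of dimension $\mu_Y(X)$. Hence
$$\operatorname{rank}H[X,X^c]=\lambda_Y(X).\tag{2.1}$$

The functions $\lambda_Y$ and $-\mu_Y$ are submodular. We use two standard algorithmic facts.

- A submodular function on the subsets of $E$ can be minimized with polynomially many evaluations and operations [10].
- Given separation and gradient oracles, the ellipsoid method maximizes a concave function on a convex body to within a fraction $\delta$ of its range. It returns a feasible point, in time polynomial in the dimension, $\log(1/\delta)$, and the logarithm of the ratio of the outer and inner radii [11, Section 2.2].

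The next lemma is a form of the perturbation bounds in [9].

**Lemma 1.** *If $\operatorname{rank}(\mathbf Y-\mathbf W)\le k$, then $R_0=R_Y\cap R_W$ has codimension at most $k$ in both row spaces. Moreover:*

*(a) $|\nu_Y-\nu_W|\le k$ and $|\mu_Y-\mu_W|\le k$;*

*(b) $|\lambda_Y(x)-\lambda_W(x)|\le2k$ for all $x\in\mathbb R^N$;*

*(c) if $X\subset X'$, then $\lambda_Y(X)-\lambda_Y(X')$ and $\lambda_W(X)-\lambda_W(X')$ differ by at most $2k$.*

**Proof.** If $u^TL=0$, then $u^T\mathbf Y=u^T\mathbf W\in R_0$. This gives the codimension bound.

For $X\subset X'$, the number $r_Y(X')-r_Y(X)$ is the dimension of $\{f|_{X'}:f\in R_Y,\ f|_X=0\}$. Replacing $R_Y$ by $R_0$ lowers it by an amount in $[0,k]$, and the same holds for $R_W$. So the rank increments of $\mathbf Y$ and $\mathbf W$ differ by at most $k$. This proves (a). Applying it to $X\subset X'$ and to $(X')^c\subset X^c$ proves (c).

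If $R_0$ has codimension $a$ in $R$, then $R_0+xR_0$ has codimension in $[0,2a]$ in $R+xR$. So $\lambda(x)$ changes by at most $a$ between $R$ and $R_0$. Taking $R=R_Y$ and $R=R_W$ proves (b). □

## 3. Main results

Theorem 2 extends Theorem 1 to corrupted data. We then show that its threshold is exact and give a faster construction for well-spread data.

**Assumptions 1.** The subspaces $S_1,\dots,S_M$ are independent, of dimensions $d_i\ge1$. The clusters $C_1,\dots,C_M$ partition $E$, and the $n_i$ columns of $\mathbf W$ indexed by $C_i$ are generic in $S_i$. We observe $\mathbf Y=\mathbf W+L$ with $\operatorname{rank}L\le k$. We write
$$e_i=n_i-d_i,\qquad m_i=\min\{d_i,e_i\},\qquad m=\min_im_i,\qquad C_I=\bigcup_{i\in I}C_i.$$

Independence gives $R_W=\bigoplus_iR_i$, where $R_i$ has dimension $d_i$ and is supported in $C_i$. With $x_i=|X\cap C_i|$, genericity gives $r_W(X)=\sum_i\min\{x_i,d_i\}$. Therefore
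$$\nu_W(X)=\sum_i(x_i-d_i)_+,\quad \mu_W(X)=\sum_i(x_i-e_i)_+,\quad \lambda_W(X)=\sum_i\min\{x_i,n_i-x_i,m_i\}.\tag{3.1}$$

**Theorem 2.** *Under Assumptions 1, let $2k<m$. Given $\mathbf Y$ and $k$, Algorithm 1 below finds $M$ and a similarity matrix for $\mathbf W$ outside a set of at most $4k$ columns. It is deterministic and uses $N^{O(k^2)}(N+D)^{O(1)}$ operations.*

The algorithm tests candidate partitions as follows.

**Definition 4** *(Admissible partition).* A partition $X_1,\dots,X_p$ of $E$ is *admissible* if

(i) $\nu_Y(X_j)>k$ and $\mu_Y(X_j)>k$ for all $j$;

(ii) $\lambda_Y(X_j\cup X_{j'})\le2k$ for all $j,j'$, including $j=j'$;

(iii) $\lambda_Y(x)\le2k$ for $x=\sum_j j\,\mathbf 1_{X_j}$.

Three lemmas lead to the theorem. The first shows that the test identifies the clusters. The other two supply a short list of candidates.

**Lemma 2.** *Let $2k<m$. The true partition is admissible, and no admissible partition has more than $M$ parts. The parts of an admissible partition with $M$ parts can be renumbered so that*
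$$|C_i\setminus X_i|<m_i\ \text{ for all } i,\qquad \sum_i|C_i\setminus X_i|\le4k.\tag{3.2}$$

**Proof.** For the true partition, $\nu_W(C_i)=e_i>2k$ and $\mu_W(C_i)=d_i>2k$. Also $\lambda_W(x)=0$ whenever $x$ is constant on each cluster. Admissibility follows from Lemma 1.

Let $X_1,\dots,X_p$ be admissible. By (i) and Lemma 1(a), both $\nu_W(X_j)$ and $\mu_W(X_j)$ are positive. By (3.1), there are indices $\alpha(j)$ and $\beta(j)$ with
$$|X_j\cap C_{\alpha(j)}|>d_{\alpha(j)},\qquad |X_j\cap C_{\beta(j)}|>e_{\beta(j)}.$$

We claim that $\alpha$ or $\beta$ is injective. Suppose that $\alpha(j_1)=\alpha(j_2)=i$ and $\beta(j_3)=\beta(j_4)=i'$, with $j_1\ne j_2$ and $j_3\ne j_4$. Then $n_i>2d_i$ and $n_{i'}>2e_{i'}$, so $i\ne i'$. If the pairs $\{j_1,j_2\}$ and $\{j_3,j_4\}$ share an index $j$, put $X=X_j$. Otherwise put $X=X_{j_1}\cup X_{j_3}$. In either case $X$ contains exactly one part from each pair. Thus (3.1) gives $\lambda_W(X)\ge m_i+m_{i'}>4k$, whereas (ii) and Lemma 1(b) give $\lambda_W(X)\le4k$. This proves the claim, and hence $p\le M$.

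Let $p=M$. If $\beta$ is injective, renumber so that $\beta(j)=j$. Then $|C_i\setminus X_i|<d_i$ for all $i$. This forces $\alpha(j)=j$, so also $|C_i\setminus X_i|<e_i$. If $\alpha$ is injective, exchange the roles of $d_i$ and $e_i$. This proves the first half of (3.2).

Put $O_i=C_i\setminus X_i$. Let $x$ be the vector in (iii), and let $c_i$ be its value on $X_i$. The function $x-c_i$ vanishes on $C_i\setminus O_i$ and nowhere on $O_i$. Since $|O_i|\le d_i$, the space $(x-c_i)R_i$ consists of all vectors supported in $O_i$. Since $|O_i|\le e_i$, no nonzero such vector belongs to $R_i$. Hence $\dim(R_i+xR_i)=d_i+|O_i|$, and
$$\sum_i|O_i|=\lambda_W(x)\le\lambda_Y(x)+2k\le4k.\qquad\square$$

A cut of small connectivity can be described by a few elements on each side; see [12]. The next lemma applies this idea to a skeleton decomposition of $H$.

**Lemma 3.** *Let $2k<m$. From $H$ one can compute, in time $N^{O(k+1)}$, a family $\mathcal F$ of $N^{O(k+1)}$ sets that contains every $C_i$.*

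**Proof.** Take index sets $A,A'$ with $|A|=|A'|\le2k$ and $H[A,A']$ invertible, allowing both to be empty. Form
$$T=H-H[E,A']\,H[A,A']^{-1}H[A,E].$$
Draw an arc $l\to l'$ whenever $T(l,l')\ne0$. For each set $A''$ of $2k+1$ indices, let $X\supset A''$ be the set reachable from $A''$. Put into $\mathcal F$ every set obtained by adding at most $2k$ indices to such an $X$.

Fix $C=C_i$. The matrix $H[C,C^c]$ has rank $\lambda_Y(C)\le2k$. Choose $A\subset C$ and $A'\subset C^c$ indexing an invertible submatrix of that order. Then $T[C,C^c]=0$. If $A''\subset C$, it follows that $X\subset C$.

Since $T[X,X^c]=0$, (2.1) gives $\lambda_Y(X)\le|A|=\lambda_Y(C)$. By Lemma 1(c),
$$\min\{|X|,|C\setminus X|,m_i\}=\lambda_W(X)\le2k.$$
Both $|X|$ and $m_i$ exceed $2k$. Thus $|C\setminus X|\le2k$, and $C\in\mathcal F$. □

**Lemma 4.** *There are disjoint sets $I,J\subset\{1,\dots,M\}$, each of size at most $k$, such that with $F=(C_I\cup C_J)^c$,*
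$$\{f|_F:\ f\in R_Y,\ f|_{C_I}=0\}=\bigoplus_{i\notin I\cup J}R_i.$$

**Proof.** The image of $R_Y$ in $\mathbb R^N/R_W=\bigoplus_i\mathbb R^{C_i}/R_i$ has dimension at most $k$. So there is a set $I$ of at most $k$ indices such that projection onto those summands is injective on this image.

Every $f\in R_Y$ that vanishes on $C_I$ then lies in $R_W$. These vectors form the space $R_0\cap\bigoplus_{i\notin I}R_i$, which has codimension at most $k$ in $\bigoplus_{i\notin I}R_i$. Adding at most $k$ of the summands to it gives the whole sum. Let $J$ index those summands, and restrict to $F$. □

> **Algorithm 1:** Similarity matrix from corrupted data.
>
> **Data:** $\mathbf Y$ and $k$. **Result:** $M$ and $\Xi$.
>
> 1. Compute $H$ and the family $\mathcal F$.
> 2. Run over all choices of pairwise disjoint sets from $\mathcal F$, with at most $k$ of a first kind and at most $k$ of a second kind. Let $F$ be the complement of their union.
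> 3. For each choice, take the vectors of $R_Y$ that vanish on the sets of the first kind and restrict them to $F$. Form the orthogonal projection onto this space. The connected components of its graph of nonzero entries, together with the chosen sets, form a candidate partition.
> 4. Among the admissible candidates with the most parts, select one that minimizes $\sum_jr_Y(X_j)$. Return its number of parts and its matrix $\Xi$.

**Proof of Theorem 2.** By Lemma 3, one choice in Step 2 consists of the clusters indexed by the sets $I$ and $J$ of Lemma 4. The space in Step 3 is then the row space of the remaining uncorrupted clusters. By (2.1) and (3.1), a subset of $F$ has no edge to its complement exactly when it is a union of clusters. This is the uncorrupted situation of [1, Theorem 3].

The true partition is therefore a candidate. By Lemma 2, the selected partition has $M$ parts and satisfies (3.2). Its matrix is a similarity matrix outside $\bigcup_i(C_i\setminus X_i)$. There are $N^{O(k^2)}$ candidates, and each is built and tested in polynomial time. □

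The minimization in Step 4 often removes all exceptions.

**Corollary 1.** *Let $2k<m$. Algorithm 1 returns a similarity matrix with no exceptional columns in each of the following cases.*

*(a) $\mathbf W$ satisfies Assumptions 1, and $L=L_1L_2$, where $(L_1,L_2)\in\mathbb R^{D\times k}\times\mathbb R^{k\times N}$ avoids a null set depending on $\mathbf W$.*

*(b) $\mathbf Y$ consists of $n_i$ generic points from subspaces $S_i'$ of dimensions $d_i$, with $\sum_id_i-\dim\sum_iS_i'\le k$, and no column lies in two of the $S_i'$.*

**Proof.** We may assume $M\ge2$.

(a) Off a null set, every submatrix has the largest rank that such an $L$ can give it. Thus $r_Y(X)=\min\{D,|X|,r_W(X)+k\}$ for all $X$. In an admissible partition with $M$ parts, condition (i) gives $r_Y(X_j)<|X_j|$. Applied to another part, it also gives $r_Y(X_j)<r_Y(E)\le D$. By (3.2),
$$r_Y(X_j)=r_W(X_j)+k=d_j+k+|X_j\setminus C_j|.$$
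Only the true partition minimizes the sum of these ranks.

(b) Let $R_i$ be the row space of the $i$th cluster, extended by zeros. Then $R_Y$ has codimension at most $k$ in $\bigoplus_iR_i$. Append $k$ zero rows to $\mathbf Y$, which does not affect the algorithm. Filling them with vectors that span a complement of $R_Y$ in $\bigoplus_iR_i$ gives a matrix $\mathbf W$ as in Assumptions 1. By (3.2), the columns in $X_j\cap C_j$ span $S_j'$. So $r_Y(X_j)\ge d_j$, with equality only if $X_j\subset C_j$. Again the true partition is the only minimizer. □

**Example 1.** Let $M\ge2$ and $m\ge3$, and take $L$ as in Corollary 1(a) with $k=1$. Algorithm 1 is then exact. On the other hand, the rank formula above gives $\lambda_Y(C_1)\ge1$. In any factorization $\mathbf Y=BP$ with $B$ of full column rank, the spans of the columns of $P$ in $C_1$ and in $C_1^c$ therefore intersect nontrivially. So $P^TP$ has a nonzero entry between different clusters. Every power of its absolute value keeps that entry nonzero, and none is a similarity matrix.

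### 3.1. Sharpness of the threshold

**Proposition 1.** *(a) Let $2k\ge m$, and let $n\ge2m$ be even. There is a matrix $\mathbf Y$ within rank $k$ of two data matrices, each with two generic clusters of $n$ points in independent $m$-dimensional subspaces, such that every $\Xi$ has at least $N/4$ exceptional columns for one of them. Also, $M$ is not determined in general when $2k\ge m$.*

*(b) For every $k\ge1$, and however large $m$ is, no method can guarantee fewer than $2k$ exceptional columns.*

**Proof.** Suppose that two labelings by two clusters differ exactly on a set $\Delta$. An index in $\Delta$ and an index outside it share a cluster in exactly one of the labelings. If $\Xi$ is a similarity matrix for both, outside $O$ and $O'$ respectively, then $O\cup O'$ must contain $\Delta$ or $\Delta^c$.

(a) Let $G\in\mathbb R^{m\times2n}$ have generic columns, and put
$$\mathbf W_A=\begin{bmatrix}G\\ G\operatorname{diag}(\mathbf 1_A)\end{bmatrix}.$$
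For $|A|=n$, these are generic data from the independent subspaces $\{(g,g)\}$ and $\{(g,0)\}$. Choose $A,A'$ of size $n$ with $|A\cap A'|=n/2$. Form $\mathbf Y$ with upper block $G$, taking $\lceil m/2\rceil$ lower rows from $\mathbf W_A$ and the others from $\mathbf W_{A'}$. It is within rank $k$ of both matrices, and $|\Delta|=|\Delta^c|=N/2$. Taking $A'=\emptyset$ instead gives a matrix consistent with both $M=2$ and $M=1$.

(b) Let $\mathbf Y$ itself have two generic clusters of at least $4k$ points in independent subspaces. Exchanging two columns is a change of rank one. Exchange $k$ pairs across the clusters to get $\mathbf W$, and $k$ other, disjoint pairs to get $\mathbf W'$. Then $|\Delta|=4k\le|\Delta^c|$. □

### 3.2. Similarity matrix via convex optimization

The cost of Algorithm 1 grows quickly with $k$. We now remove this dependence under a condition on the factor $P$ of Theorem 1. That factor is block diagonal after sorting. Denote its blocks by $P_i\in\mathbb R^{d_i\times n_i}$ and their columns by $p_l$, $l\in C_i$.

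**Definition 5** *(Well-spread data).* The data are *$(d,n,\Theta,\gamma)$-spread* if some such factorization satisfies, for every $i$ and every $l\in C_i$,

(S1) $d\le d_i\le\Theta d$, $\ n\le n_i\le\Theta n$, and $d\le\gamma n$;

(S2) the eigenvalues of $P_iP_i^T$ lie in $[n/\Theta,\Theta n]$, $\ \|p_l\|^2\le\Theta d$, and $\sum_{l'\in C_i\setminus\{l\}}\langle p_l,p_{l'}\rangle^4\le\Theta nd^2$;

(S3) $\sum_{l'\in C_i}\big(\|\Pi_Up_{l'}\|^2-\dim U\big)^2\le\gamma nd^2$ for every subspace $U\subset\mathbb R^{d_i}$.

Nothing is required of $B$, so the subspaces may be arbitrarily close to one another.

**Theorem 3.** *For $0<\varepsilon<1/2$ and $\Theta\ge1$ there are constants $\gamma>0$ and $C$ with the following property. Suppose that Assumptions 1 hold, that $\mathbf W$ is $(d,n,\Theta,\gamma)$-spread, and that $k\le(1/2-\varepsilon)d$. Given $\mathbf Y,\varepsilon,\Theta,d,n$, a deterministic algorithm finds $M$ and a similarity matrix for $\mathbf W$ outside at most $17k$ columns, using at most $(N+D)^C$ operations.*

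For small $\gamma$ we have $m=\min_id_i$. With $d=m$, the theorem therefore reaches any fixed fraction of the threshold. Put
$$\zeta=\varepsilon/32,\qquad \eta=\varepsilon\zeta/(3\Theta).$$
We always take $\gamma\le\eta$, so that $m_i=d_i\ge d$. The next three lemmas assume the hypotheses of Theorem 3.

The main step lists approximations to the clusters. It uses the optimality condition for a log-determinant, as in optimal design [13], and Maurey's sampling argument [14]. The enumeration is related to the eigenspace enumeration in [15].

**Lemma 5.** *If $\gamma$ is small enough in terms of $\varepsilon$ and $\Theta$, one can compute in polynomial time a family of sets containing, for each $i$, a set $F_i$ with $|F_i\triangle C_i|\le\eta n$.*

**Proof.** *Step 1: a convex program.* Let $0<\sigma<1$ be a constant to be chosen. Maximize $\log\det(\sigma I+Z)$ over symmetric $N\times N$ matrices $Z,Q$ satisfying
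$$0\preceq Z\preceq H,\qquad Z\preceq\Theta Q,$$
and, for every $l$,
$$Q(l,l)\le\frac{\Theta d}{n},\qquad \sum_{l'}Q(l,l')^2\le\frac{\Theta^2d}{n},\qquad \sum_{l'\ne l}Q(l,l')^4\le\frac{\Theta d^2}{n^3}.\tag{3.3}$$
By (S2), $\Pi_{R_0}\preceq\Pi_{R_W}\preceq\Theta P^TP/n$, and the pair $(\Pi_{R_0},P^TP/n)$ is feasible.

Regard $Z$ as an operator on $R_Y$. The feasible set has polynomial diameter and contains a ball of inverse polynomial radius around $(H/(4N),I/(2N))$. The ellipsoid method thus finds a feasible pair $(Z,Q)$ whose value is within $\sigma^2/(2N)$ of the maximum.

Put $K=(\sigma I+Z)^{-1}$. On the segment from $Z$ to $\Pi_{R_0}$, the second derivative of the objective is at least $-N/\sigma^2$. Moving a fraction $\sigma^2/N$ along this segment and using near-optimality gives
$$\operatorname{tr}(K\Pi_{R_0})\le\operatorname{tr}(KZ)+1\le\frac{\dim R_Y}{1+\sigma}+1.$$

Fix $i$, and let $V=R_i\cap R_0$ and $q=\dim V$. Then $d/2\le q\le\Theta d$. We have $K\succeq I/(1+\sigma)$ and $\dim R_Y-\dim R_0\le k$. Subtracting the contribution of the orthogonal complement of $V$ in $R_0$ gives
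$$\operatorname{tr}(K\Pi_V)\le k+q+1\le3\Theta d.\tag{3.4}$$

*Step 2: a vector close to $\mathbf 1_{C_i}$.* Write $V=P_i^TU$ with $\dim U=q$. Let $A=P_i^T\Pi_UP_i/n$, extended by zeros to an $N\times N$ matrix. Then $0\preceq A\preceq\Theta\Pi_V$. By (S3) and the Cauchy–Schwarz inequality,
$$\big\|(n/q)\operatorname{diag}A-\mathbf 1_{C_i}\big\|_1\le2\sqrt{\Theta\gamma}\,n.$$

Let $\Omega$ be the spectral projection of $Q$ for eigenvalues at least $\sigma/\Theta$. Since $Z\preceq\Theta Q$,
$$I-\Omega\preceq2\sigma(\sigma I+\Theta Q)^{-1}\preceq2\sigma K.$$
So (3.4) gives $\operatorname{tr}((I-\Omega)A)\le6\sigma\Theta^2d$. The nuclear norm of $A-\Omega A\Omega=(I-\Omega)A+\Omega A(I-\Omega)$ is therefore at most
$$2\sqrt{\operatorname{tr}A\cdot\operatorname{tr}((I-\Omega)A)}\le5\Theta^2\sqrt\sigma\,d.$$
The nuclear norm bounds the $\ell_1$ norm of the diagonal. Hence $v=(n/q)\operatorname{diag}(\Omega A\Omega)$ satisfies
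$$\|v-\mathbf 1_{C_i}\|_1\le\big(2\sqrt{\Theta\gamma}+10\Theta^2\sqrt\sigma\big)n,\qquad \|v\|_1\le\Theta n.\tag{3.5}$$

*Step 3: approximation by a few known columns.* Define
$$\Gamma(l,l')=\frac{n}{\Theta^2d}\,Q(l,l')^2,$$
and let $\Gamma^\circ$ be $\Gamma$ with its diagonal set to zero. The matrix $\Gamma$ is positive semidefinite by the Schur product theorem. By (3.3), its row sums are at most $1$, so its spectrum lies in $[0,1]$. Its diagonal entries are at most $\gamma$, and every column of $\Gamma^\circ$ has squared norm at most $1/n$.

For $x\in\mathbb R^N$, let $D_x$ be the corresponding diagonal matrix. Then
$$|\langle v,x\rangle|\le\frac nq\|A\|_F\|\Omega D_x\Omega\|_F\le\frac{n\Theta^2}{\sigma\sqrt q}\|Q^{1/2}D_xQ^{1/2}\|_F\le c\sqrt n\,(x^T\Gamma x)^{1/2},$$
where $c=2\Theta^3/\sigma$. It follows that $v=\Gamma^{1/2}z$ for some $z$ with $\|z\|_2\le c\sqrt n$.

For an integer $t\ge1$, put $y=\sum_{j=0}^{t-1}(I-\Gamma)^jv$. Since $\sqrt a(1-a)^t\le t^{-1/2}$ on $[0,1]$,
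$$\|v-\Gamma y\|_2\le c\sqrt{n/t},\qquad \|y\|_2\le tc\sqrt n,\qquad \|y\|_1\le2^t\Theta n.$$
Sample $l_1,\dots,l_s$ independently with probabilities $|y_l|/\|y\|_1$, and set
$$u=\frac{\|y\|_1}{s}\sum_{j=1}^s\operatorname{sign}(y_{l_j})\,\Gamma^\circ(\cdot,l_j).$$
Its mean is $\Gamma^\circ y$, and $\mathbb E\|u-\Gamma^\circ y\|_2^2\le\|y\|_1^2/(sn)$. So some choice of the indices gives
$$\|u-v\|_2\le\big(c/\sqrt t+\gamma tc+2^t\Theta/\sqrt s\big)\sqrt n.\tag{3.6}$$

For $F_i=\{l:u_l>1/2\}$ we have
$$|F_i\triangle C_i|\le4\|v-\mathbf 1_{C_i}\|_1+16\|u-v\|_2^2.$$
Choose $\sigma$ small, then $t$ large, then $s$ large, and finally $\gamma$ small. By (3.5) and (3.6), the right side is then at most $\eta n$. These choices depend only on $\varepsilon$ and $\Theta$.

The required family consists of all superlevel sets of all signed sums of $s$ columns of $\Gamma^\circ$. It has at most $(2N)^s(N+1)$ members. □

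**Lemma 6.** *From this family one can select, in polynomial time, exactly $M$ sets. After renumbering, the $i$th differs from $C_i$ in at most $3\zeta n$ indices.*

**Proof.** Put $\tau=\varepsilon d/(2\eta n)$. Call $F$ *full* if
$$\max_{X\supset F}\big(\mu_Y(X)-\tau|X\setminus F|\big)>d/2.$$
This is decided by submodular minimization. Each $F_i$ is full, because $X=F_i\cup C_i$ gives a value at least $d-k-\varepsilon d/2>d/2$.

Conversely, let $X$ show that $F$ is full. Since $k<d/2$, Lemma 1(a) gives $\mu_W(X)>\tau|X\setminus F|$. By (3.1), some $i$ satisfies
$$(|X\cap C_i|-e_i)_+>\tau|(X\setminus F)\cap C_i|.$$
Thus $|C_i\setminus X|<d_i$ and $|(X\setminus F)\cap C_i|<d_i/\tau$. Consequently
$$|C_i\setminus F|\le\Theta\gamma n+2\Theta\eta n/\varepsilon\le\zeta n.\tag{3.7}$$

Scan the full sets in order of nondecreasing size. Keep a set if it meets each previously kept set in fewer than $n/2$ indices. We show by induction that the kept sets lie within $3\zeta n$ of distinct clusters.

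Let $F$ be newly kept, with $i$ as in (3.7). No earlier kept set represents $C_i$, since it would meet $F$ in at least $(1-4\zeta)n>n/2$ indices. The set $F_i$ meets the representative of any other cluster in at most $4\zeta n<n/2$ indices. So $F_i$ would have been kept had it been scanned before $F$. Hence $|F|\le|F_i|\le n_i+\eta n$, and (3.7) gives $|F\triangle C_i|\le3\zeta n$.

The same observation shows that $C_i$ is represented once $F_i$ has been scanned. □

The last lemma improves an approximate cut by a penalized minimization, as Andersen and Lang [16] did for graphs.

**Lemma 7.** *Let $|F\triangle C_I|\le4\zeta n$ and $\rho=4d/n$. Every minimizer $X$ of $\Phi(X)=\lambda_Y(X)+\rho|X\triangle F|$ satisfies $|X\triangle C_I|\le17k/4$.*

**Proof.** Submodularity and $\Phi(X\cup C_I)\ge\Phi(X)$ give $\Phi(X\cap C_I)\le\Phi(C_I)$. Put $O=C_I\setminus X$. By Lemma 1(c),
$$0\le\lambda_W(C_I\setminus O)\le2k+\rho\big(2|O\setminus F|-|O|\big).\tag{3.8}$$
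First, this gives $|O|\le8\zeta n+2k/\rho\le n/2$. Second, the right side is at most $2k+\rho|O\setminus F|\le2k+16\zeta d<d$.

For every $i\in I$, both $m_i$ and $|C_i\setminus O|$ are at least $d$. So (3.1) yields $\lambda_W(C_I\setminus O)=|O|$. Now (3.8) implies $|O|\le2k+\rho|O|$. Since $\rho\le4\gamma\le1/17$, we get $|O|\le17k/8$. Passing to complements gives the same bound for $X\setminus C_I$. □

**Proof of Theorem 3.** Lemmas 5 and 6 give $M$ and an approximation to each cluster. To approximate a union $C_I$, start with the empty set and add the approximations indexed by $I$ one at a time, applying Lemma 7 after each addition. The lemma applies at every step because $17k/4\le\zeta n$. The final set differs from $C_I$ in at most $17k/4$ indices.

We combine these sets with a Hadamard code. Choose distinct $a_1,\dots,a_M\in\mathbb F_2^b$, where $2^b\le2M$. For each $h\in\mathbb F_2^b$, compute such an approximation $X_h$ to the union of the clusters with $\langle a_i,h\rangle=1$. Assign $l$ to an index $i$ whose word $(\langle a_i,h\rangle)_h$ is nearest to $(\mathbf 1_{X_h}(l))_h$.

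Distinct words differ in half their positions. A wrongly assigned index therefore has errors in at least $2^b/4$ positions. There are at most $2^b\cdot17k/4$ errors in total, so at most $17k$ indices are wrongly assigned. □

### 3.3. Similarity matrix for Gaussian data

**Proposition 2.** *For $\theta\ge1$ and $\gamma>0$ there is $C_0$ with the following property. Let $d\ge C_0$, $n\ge C_0d$, $d\le d_i\le\theta d$ and $n\le n_i\le\theta n$. If the blocks $P_i$ have independent standard normal entries, then the data are generic and $(d,n,1296\,\theta^3,\gamma)$-spread with probability at least $1-5Ne^{-\sqrt d}$.*

**Proof.** Genericity holds almost surely, and (S1) is immediate. We use two facts from [17].

- A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $a$ with probability at most $e^{-a^2/2}$.
- The singular values of $P_i$ lie within $\sqrt{d_i}+a$ of $\sqrt{n_i}$, except with probability $2e^{-a^2/2}$.

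Thus the eigenvalues of $P_iP_i^T$ lie in $[n_i/4,4n_i]$, except with probability $2e^{-n_i/32}$. Also $\|p_l\|\le2\sqrt{d_i}$, except with probability $e^{-d_i/2}$. Given $p_l$, the numbers $\langle p_l,p_{l'}\rangle/\|p_l\|$ for $l'\ne l$ are independent standard normals. Their $\ell_4$ norm is at most $3n_i^{1/4}$, except with probability $e^{-\sqrt{n_i}/2}$. These bounds give (S2).

For (S3), put
$$\varphi(U)=\Big(\sum_{l\in C_i}\big(\|\Pi_Up_l\|-\sqrt{\dim U}\big)^2\Big)^{1/2}.$$
This is $1$-Lipschitz in $P_i$ and has mean at most $\sqrt{2n_i}$. For $0<\delta<1$, the orthogonal projections have a $\delta$-net in operator norm with at most $(3/\delta)^{d_i^2}$ members. If $C_0$ is large, a union bound gives $\varphi\le\sqrt{2n_i}+\delta\sqrt{n_id_i}$ on the net, except with probability $e^{-d}$.

Projections at distance at most $\delta$ have equal rank, and their values of $\varphi$ differ by at most $\delta\|P_i\|_F\le2\delta\sqrt{n_id_i}$. So $\varphi\le4\delta\sqrt{n_id_i}$ everywhere, provided $d\ge2/\delta^2$. Since $\|\Pi_Up_l\|+\sqrt{\dim U}\le3\sqrt{d_i}$, the sum in (S3) is at most $144\delta^2n_id_i^2$. Choose $\delta$ with $144\delta^2\theta^3\le\gamma$, and add the failure probabilities. □

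This event concerns only $\mathbf W$. On it, Theorem 3 holds simultaneously for all $L$ of rank at most $(1/2-\varepsilon)d$. The constant $1/2$ cannot be raised even for these data, because $G$ may be taken Gaussian in Proposition 1(a).

## 4. Conclusion

For generic data from independent subspaces, the conclusion of [1] survives an arbitrary corruption of rank $k<m/2$, with at most $4k$ exceptional columns. At $k\ge m/2$ it can fail on a quarter of the data. The general construction is polynomial for fixed $k$. For well-spread data, any fixed fraction of the same threshold is attained in time polynomial in all parameters. We have not proved such a running time for all generic data, and the optimal number of exceptional columns remains between $2k$ and $4k$.
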